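# A General Equivalence between Non-Parametric Thompson Sampling and Minimum Empirical Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum Empirical Divergence (MED) explores an arm observed $n$ times with probability proportional to $e^{-n\mathcal K_{\inf}}$. Non-Parametric Thompson Sampling (NPTS) explores it when a Dirichlet re-weighting of its rewards can be completed into a distribution of the model with a large mean. These probabilities are known to be close for a few models, each with its own proof. We show that convexity alone explains the agreement. For every convex set of distributions, the Dirichlet probability lies between the MED weight and a product of MED weights of subsamples. Consequently, the waiting times of the two rules have the same moment exponents under every reward distribution. We then prove that the expected waiting times are subexponential if and only if a law of large numbers and a one-observation moment condition hold. This gives a tuning-free NPTS policy that is asymptotically optimal on a large class of convex families, including Wasserstein balls and tail-envelope models. Under $d$ moment constraints, the worst-case ratio of the two probabilities has exact order $n^{-d/2}$, which removes the slack parameter of $h$-NPTS.

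## 1 Introduction

In a stochastic bandit, a learner repeatedly pulls one of $K$ arms, whose reward distributions $F_1,\dots,F_K$ belong to a known family $\mathcal F$. Write $\mu_G$ for the mean of $G$, $\mu^\star=\max_k\mu_{F_k}$, and $N_k(T)$ for the number of pulls of arm $k$ in $T$ rounds. By Burnetas and Katehakis (1996), a policy with subpolynomial regret on every instance satisfies, for each sub-optimal arm,

$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{\mathcal K^{\mathcal F}_{\inf}(F_k,\mu^\star)},\qquad \mathcal K^{\mathcal F}_{\inf}(F,\mu)=\inf\{\mathrm{KL}(F,G):G\in\mathcal F,\ \mu_G>\mu\}.\tag{1}$$

A policy attaining this bound is *asymptotically optimal*.

**A recipe with two ingredients.** Baudry, Suzuki and Honda (2023), abbreviated BSH below, reduce the analysis of a randomized policy to two checks on a divergence $D$.

The first check concerns the sampler. For their variant of Thompson Sampling, consider an arm with $n$ observations and empirical distribution $\widehat F_n$. Its *Boundary Crossing Probability* (BCP) is the probability that its sampled mean reaches a level $\mu$. The requirement is

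$$c_n^{-1}e^{-nD(\widehat F_n,\mu)}\le \mathrm{BCP}\le C_n e^{-nD(\widehat F_n,\mu)},\tag{2}$$

with $c_n=e^{o(n)}$ and $\log C_n=O(n^\beta)$ for some $\beta<1$. The weights of MED (Honda and Takemura, 2011) have this form by definition.

The second check concerns the family, through four properties (A1)–(A4) of $D$. The last one asks, for samples from $F\in\mathcal F$, that

$$\mathbb P\big(D(\widehat F_n,\mu_F)>u\big)\le\alpha_ne^{-nu}\quad\text{for all }u\ge0,\text{ with }\alpha_n\text{ polynomial.}\tag{A4}$$

Having made both checks for several families, BSH propose to view Thompson Sampling as an approximation of MED.

### 1.1 Known bounds for non-parametric models

For bounded rewards, Riou and Honda (2020) bound the BCP of NPTS from below by discretization, at a superpolynomial cost $c_n$. Tiapkin et al. (2022) and Belomestny et al. (2023) obtain sharper, Gaussian-type bounds for one linear constraint, but need a much heavier prior than the unit mass of NPTS. For one constraint the BCP is also the statistic of Gaffke (2005), who knew the upper bound with $C_n=1$. Ming et al. (2026) refine that bound and study its large-deviation regime. For a mean and an $h$-moment constraint, BSH lose a factor $e^{\delta n}$ and add a slack $\gamma>0$ to their policy $h$-NPTS, which can change the constant in its regret bound. The large deviation principle of Ganesh and O'Connell (2000) concerns Dirichlet posteriors on compact spaces, and its lower bound applies to open sets.

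Inequalities like (A4) are likewise proved family by family (Cappé et al., 2013; Agrawal et al., 2021), or assumed (Panda and Agrawal, 2026). Ramdas (2026) characterizes the families on which *some* optimal policy exists, using forced exploration and tests on blocks of data. Our concern is the behaviour of the Dirichlet sampler itself.

### 1.2 Outline and contributions

The lower bound in (2) is the hardest step in the analysis of $h$-NPTS, and it has to be proved again for each new model. This suggests a question.

> *Is the analysis of the sampler a separate ingredient at all, or is Dirichlet sampling tied to MED by an inequality that holds for every model?*

After the definitions of Section 2, we prove such an inequality in Section 3 for every convex set, with no assumption of dimension, compactness or continuity. We deduce that the two rules have the same exponents (Theorem 2), and we characterize when their waiting times are subexponential (Theorem 3). Section 4 derives (2) from the concentration of $\mathcal K_{\inf}$ and finds the best order of $c_n$ under finitely many constraints. Section 5 gives an optimal policy for convex families.

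## 2 Preliminaries

### 2.1 Notation and terminology

Throughout, $\mathcal C$ is a non-empty convex set of distributions on $\mathbb R$. We take it Borel for the weak topology, so that the functions of the sample used below are universally measurable. Set

$$\mathcal K(F,\mathcal C)=\inf_{G\in\mathcal C}\mathrm{KL}(F,G),\qquad \mathrm{TV}(F,\mathcal C)=\inf_{G\in\mathcal C}\mathrm{TV}(F,G),\qquad a(y)=\sup_{G\in\mathcal C}G(\{y\}).$$

We omit $\mathcal C$ when it is clear. The function $\mathcal K$ is convex in $F$, because KL is jointly convex. For $x\in\mathbb R^n$, let $F_x$ be its empirical distribution, $x_S$ the subsample indexed by $S$, and $x_{-i}$ the sample without $x_i$.

### 2.2 The two exploration probabilities

The weights that can be completed into a member of $\mathcal C$ form the set

$$W(x)=\Big\{w\in[0,\infty)^n:\ G\ge\sum_{i=1}^nw_i\delta_{x_i}\ \text{for some }G\in\mathcal C\Big\}.$$

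It is convex, lies in $\{\sum_iw_i\le1\}$, and is stable under decreasing a coordinate. For $(w_1,\dots,w_{n+1})\sim\mathrm{Dir}(1,\dots,1)$, define

$$Q(x)=\mathbb P\big((w_1,\dots,w_n)\in W(x)\big)=n!\operatorname{vol}W(x),\qquad L(x)=e^{-n\mathcal K(F_x)}=\sup_{w\in W(x)}\prod_{i=1}^n nw_i .$$

The last identity follows by splitting each atom of $G$ equally among the observations located there. Thus $Q$ is the BCP and $L$ is the MED weight. Their reciprocals are the mean *waiting times* of an arm explored with these probabilities.

**Examples.** If $\mathcal C$ consists of the distributions on $[0,B]$ with mean at least $\mu$, the best completion puts the weight $w_{n+1}$ at $B$. Then $Q$ is the BCP of NPTS.

Next let $h\ge0$ be convex with $h(0)=0$, and take

$$\mathcal C=\{G:\ \mu_G\ge\mu,\ \mathbb E_G[h(|X-\mu|)]\le B\}.\tag{3}$$

By Jensen's inequality, a completion $w_{n+1}H$ can be replaced by a point mass at $\max(\mu,\mu_H)$. So $Q$ is the BCP of $h$-NPTS with $\gamma=0$.

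In general, $Q$ is an upper probability of the kind used in the imprecise Dirichlet model (Walley, 1996).

## 3 Theoretical results: comparison on an arbitrary convex set

**Summary.** For a particular sample, $Q/L$ can be as small as $n!/n^n\approx e^{-n}$. We show that a small ratio forces $\mathcal K$ to be larger on subsamples than on the whole sample. For i.i.d. data this excess must vanish, because the expectation of $\mathcal K$ is monotone in the sample size.

### 3.1 A subsampling inequality

For $1\le m\le n$, let

$$U_m(x)=\binom nm^{-1}\sum_{|S|=m}\mathcal K(F_{x_S}).$$

Convexity gives $U_1\ge U_2\ge\dots\ge U_n=\mathcal K(F_x)$.

**Theorem 1.** *For every convex $\mathcal C$ and every $x\in\mathbb R^n$,*

$$n\,\mathcal K(F_x)\ \le\ -\log Q(x)\ \le\ \sum_{m=1}^nU_m(x).$$

*Proof.* If $L(x)=0$, then $W(x)$ has no point with all coordinates positive, and all three terms are infinite. Assume $L(x)>0$.

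Let $w^*$ maximize $\sum_i\log w_i$ on the closure of $W(x)$. The first-order condition gives $\sum_iw_i/w_i^*\le n$ on $W(x)$. So $W(x)$ lies in a simplex of volume $L(x)/n!$, which proves the first inequality.

For the second, fix $w\in W(x)$ with positive coordinates. The face $W(x)\cap\{y_i=0\}$ is a copy of $W(x_{-i})$. The pyramid with this base and apex $w$ lies in $W(x)$ and has volume $w_i\operatorname{vol}W(x_{-i})/n$. Its points $y$ satisfy $y_i/w_i=\min_jy_j/w_j$, so the $n$ pyramids have disjoint interiors. With $Q(\varnothing)=1$, we obtain

$$Q(x)\ge\sum_{i=1}^nw_iQ(x_{-i})\ge\Big(\prod_inw_i\Big)^{1/n}\prod_iQ(x_{-i})^{1/n}.$$

Optimizing over $w$ gives

$$-\log Q(x)\le U_n(x)-\frac1n\sum_i\log Q(x_{-i}).$$

Since $\frac1n\sum_iU_m(x_{-i})=U_m(x)$ for $m<n$, induction on $n$ concludes. ∎

The bounds $(n!/n^n)L\le Q\le L$ are the volume–entropy inequalities for convex corners of Kahn and Kim (1995), and the first half of the proof is their argument. The pyramids come from Meyer (1986). The new step is to iterate them into an average over subsamples.

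### 3.2 Equality of the exponents

Let $X_1,X_2,\dots$ be i.i.d. from an arbitrary distribution $F$, which need not belong to $\mathcal C$. Write $\widehat F_n$, $Q_n$ and $L_n$ for the quantities computed from the first $n$ observations.

**Theorem 2.**

*(i) If $\mathbb E[\log(1/a(X_1))]<\infty$, then $-\frac1n\log Q_n$ and $-\frac1n\log L_n$ converge almost surely to the same constant.*

*(ii) For every $s>0$,*

$$\mathbb E[L_n^{-s}]\ \le\ \mathbb E[Q_n^{-s}]\ \le\ \prod_{m=1}^n\mathbb E[L_m^{-s}]^{1/m}.\tag{4}$$

*Moreover, $\frac1n\log\mathbb E[Q_n^{-s}]$ and $\frac1n\log\mathbb E[L_n^{-s}]$ have the same limit in $[0,\infty]$.*

*Proof.* (i) By convexity, $n\mathcal K(\widehat F_n)$ is a non-negative subadditive process. It is integrable because $L_1=a(X_1)$. By Kingman's subadditive ergodic theorem, $\mathcal K(\widehat F_n)$ tends almost surely to $\kappa=\inf_m\mathbb E[\mathcal K(\widehat F_m)]$. For fixed $m\le n$, Theorem 1 and the monotonicity of the $U_j$ give

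$$\mathcal K(\widehat F_n)\le-\tfrac1n\log Q_n\le\tfrac mnU_1+U_m .$$

By the strong law for U-statistics, the right side tends to $\mathbb E[\mathcal K(\widehat F_m)]$. Take the infimum over $m$.

(ii) Put $M_m=\mathbb E[L_m^{-s}]$. The left inequality is $Q\le L$. In a uniform permutation $\pi$ of $\{1,\dots,n\}$, a given set of size $m$ is the support of a cycle with probability

$$\frac{(m-1)!\,(n-m)!}{n!}=\frac1m\binom nm^{-1}.$$

Hence Theorem 1 can be rewritten as

$$Q_n^{-s}\le\prod_\pi\Big(\prod_{S\text{ cycle of }\pi}L(X_S)^{-s}\Big)^{1/n!}.$$

Apply Hölder's inequality to the $n!$ factors. The cycles of one permutation use independent observations, so

$$\mathbb E[Q_n^{-s}]\le\prod_\pi\prod_{S\text{ cycle of }\pi}M_{|S|}^{1/n!}=\prod_{m=1}^nM_m^{1/m}.$$

The last step uses that the mean number of cycles of length $m$ is $1/m$. This proves (4), by a variant of the blocking argument of Hoeffding (1963).

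If $M_1=\infty$, all these moments are infinite, because $L_n\le n^na(X_1)$. Otherwise $\log M_n$ is finite and subadditive, so $\frac1n\log M_n$ converges. After taking $\frac1n\log$, the right side of (4) is the Cesàro mean of this sequence and has the same limit. ∎

### 3.3 Subexponential waiting times

In a regret proof, the role of (A4) is to keep the waiting time of the best arm subexponential in $n$. The next result says exactly when this happens.

**Theorem 3.** *For $s\in(0,1]$, the following are equivalent:*

1. $\mathbb E[Q_n^{-s}]=e^{o(n)}$;
2. $\mathbb E[L_n^{-s}]=e^{o(n)}$;
3. $\mathbb E[a(X_1)^{-s}]<\infty$, *and* $\mathrm{TV}(\widehat F_n,\mathcal C)\to0$ *in probability.*

With $s=1$, Markov's inequality turns condition 3 into

$$\mathbb P(\mathcal K(\widehat F_n)>u)\le e^{o(n)}e^{-nu}.$$

So consistency, with no rate, already forces the exponent required in (A4).

**Proof ideas.** Only the implication from 3 to 2 needs work. The moment is carried by atypical samples, which we represent by a tilted, dependent law. Rejection sampling couples such a sample with a smaller i.i.d. sample from $F$, and consistency provides feasible weights for the latter. By convexity, these weights can be averaged over the coupling. The average cancels the likelihood ratio of the tilt. Appendix A gives the full proof.

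### 3.4 Discussions

**Tightness.** Let $\mathcal C=\{G\}$, and let the $x_i$ be distinct atoms of $G$. Then $W(x)$ is a box, the second inequality of Theorem 1 is an equality, and $Q/L=n!/n^n$. So the uniform requirement (2) can fail on a convex set, although Theorem 2 applies.

**The common exponent need not be $\mathcal K(F,\mathcal C)$.** Let $\lambda$ be the uniform distribution on $[0,1]$, and let

$$\mathcal H=\{(\lambda+H)/2:\ H\text{ a distribution on }[0,1]\}.\tag{5}$$

For samples in $[0,1]$ we have $W(x)=\{w\ge0:\sum_iw_i\le1/2\}$. Hence $Q_n=L_n=2^{-n}$, even when $F\in\mathcal H$. The two rules agree here although neither is consistent.

## 4 Applications: uniform bounds on the BCP

### 4.1 Concentration implies anti-concentration

Let $A_m=\sup_{G\in\mathcal C}\mathbb E_G[1/L_m]$.

**Corollary 4.** *For every $x\in\mathbb R^n$,*

$$L(x)\prod_{m=1}^nA_m^{-1/m}\le Q(x)\le L(x).$$

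*In particular, if $A_m=e^{o(m)}$, then (2) holds with $C_n=1$ and $c_n=e^{o(n)}$.*

*Proof.* We may assume $L(x)>0$. Take $w\in W(x)$ with positive coordinates, and $G\in\mathcal C$ with $G\ge\sum_iw_i\delta_{x_i}$. For $I$ uniform on $\{1,\dots,n\}^m$,

$$A_m\ge\mathbb E_I\Big[e^{m\mathcal K(F_{x_I})}\prod_{j=1}^mnw_{I_j}\Big].$$

Jensen's inequality and optimization over $w$ give

$$\mathbb E_I[\mathcal K(F_{x_I})]\le\mathcal K(F_x)+\tfrac1m\log A_m.$$

Complete the set of indices appearing in $I$, uniformly at random, into a set $S$ of size $m$. By symmetry, $S$ is uniform and $\mathbb E[F_{x_I}\mid S]=F_{x_S}$. Convexity yields $U_m(x)\le\mathbb E_I[\mathcal K(F_{x_I})]$. Sum over $m$ and apply Theorem 1. ∎

For example, suppose that $\mathcal K\le D^+$ on samples, and that $\mathbb P_G(\mathcal K(\widehat F_m)>u)\le\alpha_me^{-mu}$ for all $G\in\mathcal C$. Integrating gives $A_m\le1+mD^+\alpha_m$. A polynomial $\alpha_m$ then gives $c_n=e^{O(\log^2n)}$, with no further analysis of the sampler.

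### 4.2 Finitely many moment constraints

**Theorem 5.** *Let $\mathcal C$ consist of the distributions $G$ on a Borel set $\mathcal X$ with $\mathbb E_G[\phi]\in\Gamma$, where $\phi:\mathcal X\to\mathbb R^d$ is measurable and $\Gamma$ is convex. If $d+1\le36n$, then every $x\in\mathcal X^n$ satisfies*

$$\sqrt{2\pi n}\,\Big(\frac{d+1}{32\pi n}\Big)^{(d+1)/2}L(x)\ \le\ Q(x)\ \le\ L(x).$$

The proof is in Appendix B. The constant does not depend on $\phi$, $\Gamma$ or the sample. For all $n\ge1$, we obtain (2) with $C_n=1$ and

$$c_n=21\sqrt n\quad\text{for NPTS},\qquad c_n=78\,n\quad\text{for }h\text{-NPTS with }\gamma=0 .$$

The order $n^{-d/2}$ cannot be improved. Partition $\mathbb R$ into $d+1$ intervals, require each to have mass $1/(d+1)$, and place $k=n/(d+1)$ observations in each. Then $L=1$ and $Q=n!\,(d+1)^{-n}/k!^{d+1}$. By Stirling's formula, this is asymptotic to $4^{d+1}$ times the lower bound.

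BSH left the case $\gamma=0$ open. Their centered family $\mathcal F^c_{h,B}$ requires $\mathbb E_F[h(|X-\mu_F|)]<B$, a known lower bound on $\mu_F$, and a finite moment of $h(|X|)$ of some order above two. Here $h$ grows faster than $x^{1+\eta}$ for some $\eta>0$.

**Corollary 6.** *With $\gamma=0$, $h$-NPTS is asymptotically optimal on $\mathcal F^c_{h,B}$.*

*Proof.* We use three results of BSH.

- Their main theorem (Section 3.2) gives $\limsup_T\mathbb E[N_k(T)]/\log T\le1/D(F_k,\mu^\star)$ for their variant of Thompson Sampling, if (2) and (A1)–(A4) hold and $D(\cdot,\mu)$ is bounded.
- Their Section 4.4.2 establishes the requirements on $D$ for $D(F,\mu)=\mathcal K_{\inf}(F,\mu)\mathbf 1(F\in\mathcal F^c_{h,B})$.
- Their Appendix D.5 identifies $\mathcal K_{\inf}(F,\mu)$, for $F$ in the family, with $\mathcal K(F,\mathcal C)$ for the set (3).

An arm whose empirical distribution is outside the family is always a candidate under $h$-NPTS, so (2) is immediate for it. For any other arm, (2) is Theorem 5 with $d=2$. ∎

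## 5 An NPTS algorithm for convex families

Let $\mathcal F$ be convex, weakly closed and uniformly integrable. Then $\mathcal F$ is weakly compact, and the mean is continuous on it. Put $\mathcal C_\mu=\{G\in\mathcal F:\mu_G\ge\mu\}$.

### 5.1 From NPTS to $\mathcal F$-NPTS

We condition the Dirichlet weights on the model, in the spirit of the constrained Pólya posterior of Lazar et al. (2008).

> **Algorithm ($\mathcal F$-NPTS).** Pull each arm once. In each later round:
> 1. For each arm, with rewards $x_1,\dots,x_n$, draw $\mathrm{Dir}(1,\dots,1)$ weights $(w_1,\dots,w_{n+1})$ until some $G\in\mathcal F$ satisfies $G\ge\sum_{i\le n}w_i\delta_{x_i}$.
> 2. Let the index of the arm be the largest mean of such a $G$.
> 3. Pull an arm with the largest index.

The largest mean exists by compactness. The index is at least $\mu$ with probability $Q(x,\mathcal C_\mu)/Q(x,\mathcal F)$. For the family of all distributions on $[0,B]$, this policy is NPTS.

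### 5.2 Analysis

Here $a$ refers to $\mathcal F$, and $\widehat F_{k,n}$ is the empirical distribution of the first $n$ rewards of arm $k$.

**Theorem 7.** *Suppose that every arm satisfies*

- **(B1)** $\mathrm{TV}(\widehat F_{k,n},\mathcal F)\to0$ *in probability;*
- **(B2)** $\mathbb E_{F_k}[a(X)^{-s}]<\infty$ *for all $s\in(0,1)$.*

*Then, under $\mathcal F$-NPTS, every sub-optimal arm satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{\mathcal K(F_k,\mathcal C_{\mu^\star})}<\infty .$$

*This matches (1) whenever $\mathcal F$ contains a distribution with mean above $\mu^\star$.*

If $\mathcal K^{\mathcal F}_{\inf}$ satisfies (A4), then $\mathbb E[L_n^{-s}]\le1+\alpha_ns/(1-s)$ for $\mathcal C=\mathcal F$, and Theorem 3 gives (B1) and (B2). So on these families (A4) alone suffices, and the other checks of the recipe can be dropped. The weaker conditions (B1) and (B2) are usually easier to verify.

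**Lemma 8.** *The following families are convex, weakly closed and uniformly integrable, and all their members satisfy (B1) and (B2).*

*(a) Moment models $\{G:\mathbb E_G[h_j]\le B_j,\ j\le d\}$, where the $h_j:\mathbb R\to[0,\infty)$ are lower semicontinuous, $h_1(y)/|y|\to\infty$ as $|y|\to\infty$, and some $G_0$ satisfies all constraints strictly.*

*(b) Wasserstein balls $\{G:\mathcal W_p(G,G_0)\le r\}$, where $p>1$, $r>0$, and $G_0$ has a finite $p$-th moment.*

*(c) Tail envelopes $\{G:G(|X|>u)\le\tau(u)\text{ for all }u\ge0\}$, where $\tau$ is positive, continuous, non-increasing and integrable.*

Both results are proved in Appendix C. Case (a) allows arms on the boundary of the constraints and needs no higher moments. Cases (b) and (c) involve infinitely many linear constraints.

In (a) and (b), the proof shows that $1/a$ is integrable. By Theorem 3, step 1 then needs $e^{o(n)}$ draws in expectation. We make no such claim for (c).

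**Remark 9 (condition (B1) cannot be dropped).** The family $\mathcal H$ of (5) satisfies all the other hypotheses. Its index is $1/4$ plus half the NPTS index, so $\mathcal H$-NPTS coincides with NPTS on $[0,1]$. All means in $\mathcal H$ are at most $3/4$. Apply (1) to the family of all distributions on $[0,1]$, with the alternative $\frac14F_2+\frac34\delta_1$. A sub-optimal arm 2 then satisfies $\liminf_T\mathbb E[N_2(T)]/\log T\ge1/\log4$.

Now take $F_2=(\lambda+\delta_0)/2$ and $F_1=(\lambda+\delta_b)/2$. Every $G\in\mathcal H$ with $\mu_G>\mu_{F_1}$ has $G(\{0\})\le(1-b)/2$. Hence $\mathcal K^{\mathcal H}_{\inf}(F_2,\mu_{F_1})\to\infty$ as $b\to1$, and the policy misses (1) for $b$ close to 1.

## 6 Conclusion and perspectives

On every convex set, the exploration probabilities of NPTS and MED have the same moment exponents. The concentration required by the recipe of BSH, up to a subexponential factor, reduces to a law of large numbers and a condition on one observation. Together these facts give an optimal Thompson Sampling policy without any model-specific deviation inequality.

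Our general results require convexity. They reach the centered $h$-moment model only through its convex slices (3) and the analysis of BSH. An analogue of Theorem 7 for unions of convex sets would be a natural next step. We also do not know whether the loss $\sum_{m\le n}(\log A_m)/m$ in Corollary 4 can be replaced by $O(\max_{m\le n}\log A_m)$.

## Appendix A. Proof of Theorem 3

Conditions 1 and 2 are equivalent by Theorem 2. Put $M_n=\mathbb E[L_n^{-s}]$.

If 2 holds, then $M_1<\infty$, since $L_n\le n^na(X_1)$. Jensen's inequality gives $\mathbb E[\mathcal K(\widehat F_n)]\le(\log M_n)/(sn)\to0$, and Pinsker's inequality gives 3.

Now assume 3, so that $M_n\le M_1^n<\infty$. Fix $c\in(0,1)$.

**Tilting.** In the rest of the proof, let $X=(X_1,\dots,X_n)$ have density $L^{-s}/M_n$ with respect to $F^{\otimes n}$. Let $g_i>0$ be the conditional density of $X_i$ given $X_{<i}$ with respect to $F$, evaluated at $X_i$. Put $\bar g_i=\max(g_i,c)$. Almost surely,

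$$\log M_n=-s\log L(X)-\sum_i\log g_i.\tag{6}$$

Given $X_{<i}$, weighting by $1/g_i$ turns the law of $X_i$ into $F$. Since $\bar g_i\le g_i+c$ and $s\le1$,

$$\mathbb E[\bar g_i/g_i]\le1+c,\qquad \mathbb E[\bar g_i^{\,s}/g_i]\le(1+c)^s\le1+c.\tag{7}$$

**Coupling.** The construction resembles the couplings of smoothed online learning (Haghtalab et al., 2021). Given $X$, independently for each $i$, *keep* $i$ with probability $c/\bar g_i$, and then set $Z_i=X_i$. Given $X_{<i}$, the kept part has law $\min(g_i,c)F\le cF$.

If $i$ is not kept, draw $Z_i\in\mathbb R\cup\{\dagger\}$ from a law depending only on $X_{<i}$, chosen so that $Z_i$ has conditional law $cF+(1-c)\delta_\dagger$ given $X_{<i}$. This law is unchanged by further conditioning on $Z_{<i}$. Thus the $Z_i$ are i.i.d.

Let $J=\{i:Z_i\ne\dagger\}$. Choose measurably $v\in\overline{W(Z_J)}$ minimizing $\sum_{i\in J}(1/|J|-v_i)^+$. This minimum is at most $\mathrm{TV}(F_{Z_J},\mathcal C)$. Reading this distance as zero when $J$ is empty, we get

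$$\mathbb E\sum_{i\in J}\Big(\frac1{cn}-v_i\Big)^+\le\varepsilon_n:=\mathbb E[\mathrm{TV}(F_{Z_J},\mathcal C)]+\mathbb E\Big|\frac{|J|}{cn}-1\Big|.$$

Here $|J|$ is binomial with parameters $(n,c)$, and $Z_J$ is an i.i.d. sample from $F$ given $J$. So $\varepsilon_n\to0$ by condition 3.

**Averaging.** The vector $(v_i\mathbf 1\{i\text{ kept}\})_{i\le n}$ belongs to the compact convex set $\overline{W(X)}$. Hence so does its conditional expectation $w$ given $X$. Jensen's inequality yields

$$\mathbb E\sum_i\Big(\frac1{n\bar g_i}-w_i\Big)^+\le\varepsilon_n .$$

For the events $B_i=\{nw_i\bar g_i<1-c\}$, this implies

$$\sum_i\mathbb E[\mathbf 1_{B_i}/\bar g_i]\le n\varepsilon_n/c.\tag{8}$$

Write $a_i=a(X_i)$. Each vector $a_ie_i$ lies in $\overline{W(X)}$, where $e_i$ is the $i$-th unit vector. Therefore so does the vector $w'$ with $w_i'=(1-c)w_i+ca_i/n$. The numbers $t_i=1/(nw'_i)$ satisfy $1/L(X)\le\prod_it_i$. Distinguishing whether $B_i$ occurs,

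$$t_i^s\le(1-c)^{-2}\bar g_i^{\,s}+c^{-1}a_i^{-s}\mathbf 1_{B_i}.$$

**Conclusion.** By (6) and $\log u\le u-1$,

$$\log M_n\le\sum_i\big(t_i^s/\bar g_i-1\big)+\sum_i\big(\bar g_i/g_i-1\big).$$

For $R>0$, bound $a_i^{-s}\mathbf 1_{B_i}$ by $R\mathbf 1_{B_i}+(a_i^{-s}-R)^+$. Take expectations, and use $\bar g_i\ge g_i$, (7) and (8):

$$\frac{\log M_n}n\le\frac{1+c}{(1-c)^2}-1+c+\frac{R\varepsilon_n}{c^2}+\frac1c\int(a^{-s}-R)^+dF .$$

Let $n\to\infty$, then $R\to\infty$, then $c\to0$. Since $M_n\ge1$, condition 2 follows. ∎

## Appendix B. Proof of Theorem 5

The upper bound is in Theorem 1. For the lower bound we use a maximum-entropy argument, related to the volume estimates of Barvinok and Hartigan (2010).

Assume $L(x)>0$ and fix $w\in W(x)$ with positive coordinates. The vectors $z_i=w_i(1,\phi(x_i))$ span a space of dimension $r\le d+1$. Reorder them so that $z_1,\dots,z_r$ have the largest absolute determinant among all $r$-tuples, and use these as the coordinate basis. All $r\times r$ minors of $(z_1,\dots,z_n)$ are then at most 1 in absolute value. Define

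$$u=\sum_iz_i,\qquad V(v)=\operatorname{vol}\Big\{y\in[0,\infty)^n:\sum_iy_iz_i\le v\text{ coordinatewise}\Big\}.$$

These sets are bounded, because some linear form is positive on every $z_i$. By the Brunn–Minkowski inequality, $\log V$ is concave.

Suppose $y\ge0$ and $\sum_iy_iz_i\le u$. Increasing $y_1,\dots,y_r$ produces $y'\ge y$ with $\sum_iy'_iz_i=u$. The measures $\sum_iy'_iw_i\delta_{x_i}$ and $\sum_iw_i\delta_{x_i}$ have the same mass and the same integral of $\phi$, so the same completion works for both. Hence $(y_iw_i)_i\in W(x)$, and

$$Q(x)\ge n!\,V(u)\prod_iw_i.\tag{9}$$

Take independent exponential variables $Y_1,\dots,Y_n,S_1,\dots,S_r$. Let $Y_i$ have mean 1 for $i>r$, and let all the others have mean $1/2$. The vector $Z=\sum_iY_iz_i+S$ has mean $u$, and its covariance is at most $\sum_iz_iz_i^\top$. By the Cauchy–Binet formula, the determinant of this matrix is at most $\binom nr\le(en/r)^r$.

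Write $\mathsf H$ for differential entropy. The Gaussian maximum-entropy bound gives

$$\mathsf H(Z)\le\tfrac r2\log(2\pi e^2n/r).$$

Also $\mathsf H(Y,Z)=\mathsf H(Y,S)=n+r-r\log4$. Given $Z$, the vector $Y$ lies in a set of volume $V(Z)$. Therefore

$$\log V(u)\ge\mathbb E[\log V(Z)]\ge\mathsf H(Y\mid Z)\ge n-\tfrac r2\log(32\pi n/r).$$

The last expression decreases in $r$ for $r\le36n$, so we may replace $r$ by $d+1$. Insert this in (9), use $n!\ge\sqrt{2\pi n}\,(n/e)^n$, and optimize over $w$. ∎

## Appendix C. Proofs for $\mathcal F$-NPTS

### C.1 Proof of Theorem 7

By (B2), $a$ is almost surely positive at each reward. So $Q(x,\mathcal F)>0$ and the policy is well defined.

Let arm 1 be optimal and arm $k$ sub-optimal. Fix $\epsilon>0$ with $y:=\mu^\star-2\epsilon>\mu_{F_k}$, and put $y'=\mu^\star-\epsilon$. Write $Q_{j,n}(\mathcal C)$ for the value of $Q$ on the first $n$ rewards of arm $j$, and set $q_{j,n}=Q_{j,n}(\mathcal C_y)/Q_{j,n}(\mathcal F)$.

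**Decomposition.** Following Agrawal and Goyal (2017),

$$\mathbb E[N_k(T)]\le2+\sum_{n=1}^T\mathbb P(q_{k,n}>1/T)+\sum_{n\ge1}\mathbb E[1/q_{1,n}-1].\tag{10}$$

To see this, first count the pulls of arm $k$ with index at least $y$. There is at most one for each $n$ with $q_{k,n}>1/T$, and at most one in expectation over all other $n$.

At every other non-initial pull of arm $k$, all indices are below $y$. Let $p$ be the conditional probability that the indices of arms $2,\dots,K$ are below $y$, and let $n$ be the current sample size of arm 1. All indices are below $y$ with probability $(1-q_{1,n})p$, while arm 1 is pulled with probability at least $q_{1,n}p$. Summing over the pulls of arm 1 gives the last term of (10).

**The sub-optimal arm.** Since $\mathcal C_y$ is compact and KL is jointly weakly lower semicontinuous, $\mathcal K(\cdot,\mathcal C_y)$ is lower semicontinuous, and it is positive at $F_k$. Take $0<\eta<\kappa<\mathcal K(F_k,\mathcal C_y)$. The function exceeds $\kappa$ on a Kolmogorov ball around $F_k$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\mathcal K(\widehat F_{k,n},\mathcal C_y)\le\kappa)$ is summable in $n$.

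Theorem 3 with $s=1/2$ and Markov's inequality show that $\mathbb P(Q_{k,n}(\mathcal F)\le e^{-n\eta})$ is summable too. Outside these two events, Theorem 1 gives $q_{k,n}\le e^{-n(\kappa-\eta)}$. So the first sum in (10) is at most $(\log T)/(\kappa-\eta)+O(1)$.

**The optimal arm.** We drop the indices $(1,n)$. Choose $\theta\in(0,1/3)$ with $(1-3\theta)y'+3\theta\min_{G\in\mathcal F}\mu_G\ge y$. By convexity,

$$W(x,\mathcal C_y)\supset(1-3\theta)W(x,\mathcal C_{y'})+3\theta\,W(x,\mathcal F).$$

Brunn–Minkowski gives $Q(\mathcal C_y)\ge Q(\mathcal C_{y'})^{1-3\theta}Q(\mathcal F)^{3\theta}$, and hence $1/q\le Q(\mathcal C_{y'})^{-(1-3\theta)}$.

Put $\rho=Q(\mathcal F)-Q(\mathcal C_y)$. Then $1-q\le(1-q)^\theta\le(\rho/Q(\mathcal C_{y'}))^\theta$. Multiply the two bounds and apply Hölder's inequality:

$$\mathbb E[1/q-1]\le\mathbb E[\rho]^\theta\ \mathbb E[Q(\mathcal C_{y'})^{-s}]^{1-\theta},\qquad s=\frac{1-2\theta}{1-\theta}<1.\tag{11}$$

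By uniform integrability, choose $M$ such that $\psi(u)=M+\max(-M,\min(u,M))$ satisfies $|\mathbb E_G[\psi]-M-\mu_G|\le\epsilon/4$ for all $G\in\mathcal F$. Note that $0\le\psi\le2M$.

*The first factor in (11) is exponentially small.* If the weights can be completed in $\mathcal F$ but not in $\mathcal C_y$, then

$$\sum_{i\le n}w_i\psi(X_i)<b:=y+M+\epsilon/4.$$

Write the weights as normalized unit exponential variables $E_1,\dots,E_{n+1}$. The event becomes $\sum_{i\le n}E_i(\psi(X_i)-b)<bE_{n+1}$. The summands are i.i.d., with positive mean and a finite moment generating function near zero. Chernoff's bound applies.

*The second factor is $e^{o(n)}$.* We check condition 3 of Theorem 3 for $\mathcal C_{y'}$. For some $t>0$ we have $t\mathcal F+(1-t)F_1\subset\mathcal C_{y'}$. So the function $a$ of $\mathcal C_{y'}$ is at least $t$ times that of $\mathcal F$, and (B2) gives the moment condition. Next, every $G\in\mathcal F$ satisfies

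$$\mu_G\ge\mathbb E_{\widehat F_{1,n}}[\psi]-M-\epsilon/4-2M\,\mathrm{TV}(\widehat F_{1,n},G).$$

By the law of large numbers, the approximations given by (B1) belong to $\mathcal C_{y'}$ with probability tending to one.

Thus the last sum in (10) is finite.

**Conclusion.** Let $\eta\to0$, $\kappa\uparrow\mathcal K(F_k,\mathcal C_y)$, and then $\epsilon\to0$. By compactness and lower semicontinuity, $\mathcal K(F_k,\mathcal C_y)$ increases to $\mathcal K(F_k,\mathcal C_{\mu^\star})$. This proves the bound.

Finally, suppose $G'\in\mathcal F$ has mean above $\mu^\star$. For $G\in\mathcal C_{\mu^\star}$, the mixture $(1-t)G+tG'$ has mean above $\mu^\star$, and

$$\mathrm{KL}(F_k,(1-t)G+tG')\le\mathrm{KL}(F_k,G)-\log(1-t).$$

Letting $t\to0$ gives $\mathcal K(F_k,\mathcal C_{\mu^\star})=\mathcal K^{\mathcal F}_{\inf}(F_k,\mu^\star)$. ∎

### C.2 Proof of Lemma 8

Each family is an intersection of sublevel sets of convex, weakly lower semicontinuous functionals. Uniform integrability follows from the bound on $h_1$, on the $p$-th moment, or on the tails, respectively. Fix $F\in\mathcal F$ and $t\in(0,1)$.

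(a) By the strong law, $(1-t)\widehat F_n+tG_0$ eventually belongs to $\mathcal F$. It is within distance $t$ of $\widehat F_n$, which gives (B1). Mixing $\delta_y$ with $G_0$ shows that $1/a(y)\le1+C\sum_jh_j(y)$ for a constant $C$. This bound is integrable under $F$.

(b) The functional $\mathcal W_p^p(\cdot,G_0)$ is convex, and $\mathcal W_p(\widehat F_n,F)\to0$ almost surely. The same mixtures give (B1) and the integrable bound $1/a(y)\le1+r^{-p}\int|y-z|^pG_0(dz)$.

(c) Move the observations outside $[-M,M]$ to zero, and mix the resulting distribution with $\delta_0$, with weight $t$. Since $\tau\ge\tau(M)>0$ on $[0,M]$, the Glivenko–Cantelli theorem shows that this distribution eventually belongs to $\mathcal F$. Its distance to $\widehat F_n$ is at most $t+\tau(M)+o(1)$, which gives (B1).

Mixing $\delta_y$ with $\delta_0$ gives $a(y)\ge\min(1,\tau(|y|))$. The tail constraint then yields $\mathbb P_F(a(X)<u)\le u$ for small $u$, and (B2) follows. ∎

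## References

- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *J. ACM*, 2017.
- S. Agrawal, S. Juneja and W. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.
- A. Barvinok and J. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*, 2010.
- D. Baudry, K. Suzuki and J. Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023 (revised version).
- D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin and M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.
- A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*, 2013.
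- N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*, 2005.
- A. Ganesh and N. O'Connell. A large-deviation principle for Dirichlet posteriors. *Bernoulli*, 2000.
- N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- J. Honda and A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*, 2011.
- J. Kahn and J. H. Kim. Entropy and sorting. *J. Comput. System Sci.*, 1995.
- R. Lazar, G. Meeden and D. Nelson. A noninformative Bayesian approach to finite population sampling using auxiliary variables. *Survey Methodology*, 2008.
- M. Meyer. Une caractérisation volumique de certains espaces normés de dimension finie. *Israel J. Math.*, 1986.
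- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
- S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.
- A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
- C. Riou and J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*, 2020.
- D. Tiapkin et al. From Dirichlet to Rubin: optimistic exploration in RL without bonuses. *ICML*, 2022.
- P. Walley. Inferences from multinomial data: learning about a bag of marbles. *JRSS B*, 1996.
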